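# Mixing Time of Load Balancing with Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Token-based load balancing is a deterministic implementation of a randomized insensitive policy, and the two give the same stationary distribution to the numbers of jobs. We ask whether they reach equilibrium equally fast when the number $n$ of tokens grows, with Poisson arrivals, exponential job sizes, and fixed rates and token proportions. They do not. Take at least two separate servers and one job type, and suppose that splitting the traffic in proportion to the tokens leaves every server underloaded. The randomized policy then mixes in time $\Theta(n)$, while the token mechanism, whose state includes the order of its bucket, needs time $\Omega(n^2)$. We find the exact order for an underloaded first-come, first-served server shared by two job types, one of which may use only some of the tokens. It is $\Theta(n^{5/2})$ if this type's share of the traffic is smaller than the share of tokens it may use, and $\Theta(n)$ otherwise. The exponent $5/2$ comes from last-passage percolation on a cylinder.

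## 1 Introduction

Insensitive load balancing lets an operator dimension a server pool from an explicit stationary distribution. The randomized policies of [6] have this property, but their assignment probabilities generally depend on the arrival rates. Comte [8] removed this dependence by keeping tokens in a bucket in release order and giving each job the oldest compatible one. The numbers of jobs have the same stationary distribution under both policies.

This mechanism extends the longest-idle-server rule of [1]. Related works study many-server asymptotics [15], the allocation of tokens to unequal servers [7], and richer token dynamics [9], all through stationary distributions. The appendix of [8] proves irreducibility, so that the initial order of the bucket is eventually forgotten. We know of no estimate of how long this takes.

In this paper, we compare the mixing times of the two policies as the number $n$ of tokens grows. We first consider separate servers and a single job type, assuming that each server can sustain a share of the traffic equal to its share of the tokens. The randomized policy mixes in time $\Theta(n)$ and the token mechanism needs time $\Omega(n^2)$ (Theorem 1). The reason is that each turn of the bucket almost reproduces the previous one.

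Our main contribution is the exact order for one underloaded server with two job types and two token classes, one class being reserved for one type (Theorem 2). The mixing time of the token mechanism jumps from $\Theta(n)$ to $\Theta(n^{5/2})$ at an explicit traffic threshold, while that of the randomized policy stays linear. A closed product-form network with only two queues and two classes can thus relax with a Kardar–Parisi–Zhang (KPZ) exponent: it needs $n^{3/2}$ turns of the bucket, each lasting a time of order $n$.

The closest result we know is that of Schmid and Sly [17], who proved that the totally asymmetric exclusion process on a ring of $n$ sites mixes in time $\Theta(n^{3/2})$ at fixed density. They use periodic last-passage percolation with exponential weights and moderate deviation estimates from integrable probability; see also [2]. Their theorem does not cover our chain, and our proof does not use such estimates. It starts from the product form and adapts a variance computation of Dunlap, Gu and Komorowski [12], whose guiding idea goes back to [11]. The bucket also resembles the Rudvalis shuffle, which mixes in $\Theta(n^3\log n)$ steps [14, 18] but treats all cards alike.

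**Organization of the paper.** Section 2 recalls the two policies. Section 3 treats pools with a single job type. Section 4 contains the main theorem, whose key estimate is proved in the appendix.

## 2 Token mechanism

### 2.1 Model

We use the model of [8]. Type-$k$ jobs arrive as a Poisson process of rate $\nu_k>0$, with total rate $\nu$. Job sizes are independent and exponential with unit mean, and server $s$ has capacity $\mu_s>0$. Each of the $N$ classes is compatible with some types and some servers. For a set $\mathcal A$ of classes, $\nu(\mathcal A)$ and $\mu(\mathcal A)$ are the total rates of the types and servers compatible with at least one class in $\mathcal A$.

Class $i$ has $\ell_i=np_i$ tokens, where $p$ is a probability vector with positive rational entries. The graph, the rates and $p$ are fixed, and $n$ tends to infinity through values that make $\ell$ integral. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

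**Queueing model.** A job seizes the first compatible token in the bucket, or is lost if there is none. Each server works on the oldest job of a compatible class. When a job leaves, its token joins the end of the bucket. The state is $(c,t)$, where $c$ lists the classes of the jobs in arrival order and $t$ lists those of the available tokens in release order.

**Stationary distribution.** Assume that no two classes have both the same types and the same servers, as is the case in all pools below. By [8], the process is irreducible and

$$\pi(c,t)\propto\Phi(c)\Lambda(t),\qquad \Phi(c)=\prod_j\frac1{\mu(\{c_1,\dots,c_j\})},\qquad \Lambda(t)=\prod_j\frac1{\nu(\{t_1,\dots,t_j\})}.\tag{1}$$

**Randomized load balancing.** Let $x$ count the jobs of each class. Define $\Phi(x)$ and $\Lambda(x)$ by summing over the sequences with composition $x$. Under the randomized policy with balanced fair service, $x_i$ increases and decreases at the respective rates

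$$\lambda_i=\frac{\Lambda(\ell-x-e_i)}{\Lambda(\ell-x)},\qquad \phi_i=\frac{\Phi(x-e_i)}{\Phi(x)},\tag{2}$$

where $e_i$ is the $i$-th unit vector. The total arrival rate is at most $\nu$ and the total service rate is $\mu(\{i:x_i>0\})$. This process is reversible, and $x$ has the same stationary distribution as under (1). We write $\pi(0)$ for the probability that the pool is empty.

### 2.2 Mixing time

Let $\bar d(u)$ be the largest total variation distance between the laws at time $u$ of two copies of a process. Its mixing time is $T=\min\{u:\bar d(u)\le1/2\}$. We write $T_{\rm tok}$ for the process $(c,t)$ and $T_{\rm ran}$ for the process (2). Since $\bar d$ is submultiplicative, we have the following three facts.

**Coupling.** If any two copies can be made to agree at time $u$ with probability at least $\kappa$, then $T\le Cu$.

**Counting.** Count, up to some fixed time, the arrivals that cause a transition in a prescribed set. The mean counts under two initial distributions differ by at most $\nu\int_0^\infty\bar d(u)\,du\le2\nu T$.

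**Emptying.** Suppose that $\pi(0)\ge\kappa$. A full pool needs $n$ service completions to become empty, so both mixing times are $\Omega(n)$. Suppose also that the process (2) visits $0$ by time $Cn$ with probability at least $\kappa$, from any state. Its return probabilities satisfy $P_u(0,0)\ge\pi(0)$ by reversibility. It is therefore in state $0$ at time $Cn$ with probability at least $\kappa^2$, and $T_{\rm ran}=\Theta(n)$.

## 3 A single job type

We assume here that there is one job type and that class $i$ identifies server $i$, for $i=1,\dots,N$.

**Theorem 1.** *If $N\ge2$ and $\nu p_i<\mu_i$ for each $i$, then $T_{\rm ran}=\Theta(n)$ and $T_{\rm tok}=\Omega(n^2)$.*

When tokens are proportional to capacities, the assumption just says that the total load is below $1$.

**Randomized load balancing.** Let $Q=\sum_ix_i$ and $f(x)=\sum_ix_i^2/p_i$, so that $f\ge Q^2$. For $Q<n$, we have $\lambda_i=\nu(np_i-x_i)/(n-Q)$, and hence

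$$\sum_i\frac{x_i}{p_i}\lambda_i=\nu\,\frac{nQ-f(x)}{n-Q}\le\nu Q.$$

The drift of $f$ is thus at most $C+2\sum_ix_i(\nu-\mu_i/p_i)\le C-\kappa Q$. In particular, the stationary mean of $Q$ is bounded.

Choose a set $\{Q\le C\}$ that has stationary probability at least $1/2$ and outside which $\sqrt f$ has drift at most $-\kappa$. This set is reached in mean time $O(n)$. From any of its states, the pool is empty one time unit later with probability at least $\kappa$. The emptying argument gives $T_{\rm ran}=\Theta(n)$.

**Busy periods.** Under the token mechanism, let $t^{(0)},t^{(1)},\dots$ be the buckets during the successive idle periods of the pool. By (1), all empty states are equally likely, and each is left at rate $\nu$. This sequence is therefore stationary if $t^{(0)}$ is uniform, as we now assume. The mean time between two of its terms is $1/(\nu\pi(0))\le C$.

In the spirit of [18], we follow the Fourier coefficient

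$$F(t)=\sum_{j=1}^n\omega^j\,1\{t_j=1\},\qquad\omega=e^{2\pi\mathrm i/n}.$$

A busy period with $\tau\le n$ jobs removes $t_1,\dots,t_\tau$ from the bucket and appends a permutation $d_1,\dots,d_\tau$ of them. The new bucket $t'$ satisfies

$$\omega^\tau F(t')=F(t)+\xi,\qquad\xi=\sum_{j\le\tau}(\omega^j-1)\big(1\{d_j=1\}-1\{t_j=1\}\big),\tag{3}$$

and $|\xi|\le2\pi\tau^2/n$.

**Slow variation.** Let $\mathbb E_0$ refer to the system whose jobs have independent classes with law $p$. It consists of independent stable M/M/1 queues, so its busy periods are i.i.d. and $\tau$ has an exponential tail. The complex number $z=\mathbb E_0\xi/\mathbb E_0(\omega^\tau-1)$ is bounded, because the denominator has order $1/n$.

Equation (3) remains true if we replace $F$ by $F-z$ and $\xi$ by $\tilde\xi=\xi-z(\omega^\tau-1)$, which is centered under $\mathbb E_0$. Set $H=|F-z|$ and let $m\le n/(4\mathbb E_0\tau)$. On the event $\tau_1+\dots+\tau_m\le n/2$, we have

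$$\big|H(t^{(m)})-H(t^{(0)})\big|\le\Big|\sum_{j=1}^m\omega^{\tau_1+\dots+\tau_{j-1}}\,\tilde\xi_j\Big|.$$

Under $\mathbb E_0$, this event fails with exponentially small probability, and the sum is a martingale with second moment at most $Cm/n^2\le C/n$.

The event, and the sum on this event, involve only the first $\lfloor n/2\rfloor$ entries of $t^{(0)}$. By the local limit theorem, their law has a bounded density with respect to the independent law. Since $H\le n+C$, the left side has mean at most $C/\sqrt n$. By stationarity, we obtain for every $m$

$$\mathbb E\big|H(t^{(m)})-H(t^{(0)})\big|\le C(1+m/n)/\sqrt n.\tag{4}$$

**Lower bound.** By the central limit theorem for sampling without replacement, $F(t^{(0)})/\sqrt n$ has a nondegenerate Gaussian limit. The events $H(t^{(0)})\ge3\sqrt n$ and $H(t^{(0)})\le\sqrt n$ thus have probability at least $\kappa$. Conditioning on them gives two initial distributions.

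Count the arrivals up to time $u=\varepsilon n^2$ that find an empty pool with $H(t)\ge2\sqrt n$. By Markov's inequality, there is $\kappa_1>0$, independent of $\varepsilon$, such that at least $\kappa_1u$ busy periods start by time $u$ with conditional probability at least $3/4$. By (4), the mean count is at least $\kappa_1u(3/4-C\varepsilon)$ under the first distribution and at most $C\varepsilon u+o(1)$ under the second. For small $\varepsilon$, the counting argument gives $T_{\rm tok}\ge\kappa n^2$. ∎

## 4 Two job types

### 4.1 Model

We now consider one server of capacity $\mu$, two classes and two types. Type-1 jobs may seize any token, while type-2 jobs may only seize class-2 tokens. Let $q=\nu_2/\nu$ be the share of type-2 jobs.

**Theorem 2.** *In this pool, if $\nu<\mu$, then $T_{\rm ran}=\Theta(n)$ and*

$$T_{\rm tok}=\begin{cases}\Theta(n)&\text{if }q\ge p_2,\\[2pt] \Theta(n^{5/2})&\text{if }q<p_2.\end{cases}$$

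Exchanging jobs with available tokens exchanges types with servers. The theorem therefore also describes an overloaded pool with one job type and two servers, where class 1 uses server 1 and class 2 uses both servers in parallel. In that case, $q=\mu_2/(\mu_1+\mu_2)$.

Under both policies, the number $Q$ of jobs is dominated by a stable M/M/1 queue. The emptying argument gives $T_{\rm ran}=\Theta(n)$ and $T_{\rm tok}=\Omega(n)$.

### 4.2 Card shuffling

**Queueing model.** Write $a=\ell_2$ and $b=\ell_1$. We call the sequence $t$ followed by $c$ the *deck*. Service completions leave it unchanged. As long as $Q<a$, no job is lost, and each arrival performs one step of the following *shuffle*:

- with probability $1-q$, the first card moves to the back;
- with probability $q$, the first class-2 card moves to the back.

In the *free system*, $Q$ is an M/M/1 queue and an independent shuffle makes one step at each arrival. If $Q\le a/2$ initially, the pool coincides with the free system until time $n^3$, except with exponentially small probability. From any state, $Q\le a/2$ holds at time $Cn$ with probability $1-o(1)$. We may therefore apply the coupling and counting arguments to free systems started with $Q\le a/2$.

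**Fast regime.** Let $q\ge p_2$. Give two copies the same arrivals, types and potential service completions. Their values of $Q$ agree after time $Cn$ with probability $1-o(1)$.

Suppose that $n-1$ consecutive steps include at least $a$ steps of type 2. These steps move every class-2 card and at most $b-1$ class-1 cards, so they leave a class-1 card in front. With probability at least $\kappa$, this holds for all such windows among the first $Cn$ steps. This follows from the law of large numbers if $q>p_2$ and from Donsker's theorem if $q=p_2$.

On this event, from step $n$ to step $Cn$, the class of the moved card equals the type of the job in both copies. The decks agree as soon as $b$ such steps of type 1 and $a$ of type 2 have occurred. For large $C$, this happens in time with probability $1-o(1)$. Hence $T_{\rm tok}=O(n)$.

**Slow regime.** Let $h(j)$ be the number of class-2 cards in front of the $j$-th class-1 card. The *width* of the deck is the difference between the largest and smallest values of $h(j)-aj/b$, for $1\le j\le b$. Let $W_k$ be the width just after the $k$-th move of a class-1 card. The following result is proved in the appendix.

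**Proposition 3.** *If $q<p_2$, the shuffle has the following properties for large $n$.*

*(a) From any deck and for any $k\ge n$, the $k$-th class-1 move occurs within $Ck$ steps with probability $1-o(1)$.*

*(b) There is an initial distribution such that $\mathbb EW_k^2\le Cn$ for all $k$.*

*(c) For each $A>0$, there are $\varepsilon>0$ and an initial distribution such that $\mathbb P(W_k\ge A\sqrt n)\ge1/4$ for all $k\le\varepsilon n^{5/2}$.*

*(d) Any two shuffles can be coupled so that, with probability at least $\kappa$, the first from step $s$ onwards equals the second from step $s'$ onwards, for some $s,s'\le Cn^{5/2}$ with $|s-s'|\le a$.*

**Lower bound.** Start with an empty server. Count the class-1 moves up to time $u=\varepsilon n^{5/2}$ after which the width is at least $A\sqrt n$. By (a), at least $\kappa_1u$ class-1 moves occur with probability $1-o(1)$, where $\kappa_1\le1$ depends on neither $A$ nor $\varepsilon$.

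The mean count is thus at least $\kappa_1u/5$ under (c). Under (b), it is at most $Cu/A^2+o(1)$. Taking $A$ large gives $T_{\rm tok}\ge\kappa n^{5/2}$.

**Upper bound.** First sample the two shuffles as in (d). On the event described there, run the two arrival processes independently until the second count exceeds the first by exactly $s'-s$. The difference of the counts is a symmetric simple random walk, so this takes less than time $n^{9/4}$ with probability $1-o(1)$. From then on, use the same arrivals and potential service completions. Outside the event, run the queues independently.

Given the shuffles, each queue has the M/M/1 law, so this is a coupling of free systems. Once the clocks are shared, the values of $Q$ merge within time $Cn$ with probability $1-o(1)$. The decks agree as soon as the first copy has also made $s$ steps. The states therefore agree at time $Cn^{5/2}$ with probability at least $\kappa$. ∎

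## 5 Conclusion

The token mechanism reproduces the equilibrium of randomized insensitive load balancing, but it can take polynomially longer to reach it. In the pool of Section 4, the ratio of the two mixing times is either bounded or of order $n^{3/2}$, depending on the traffic mix.

Our lower bounds concern the order of the tokens, which can be read from the sequence of assignments. We do not claim that the law of $x$ at a single instant converges as slowly. For separate servers, we have only proved a lower bound. We conjecture that the order is again $n^{5/2}$ for two servers with generic parameters satisfying the assumption of Theorem 1, in line with a conjecture of Jara recorded in [17].

## References

1. I. Adan and G. Weiss. A loss system with skill-based servers under assign to longest idle server policy. *Probab. Eng. Inf. Sci.* 26, 2012.
2. A. Aggarwal, I. Corwin and D. Schmid. Periodic directed landscape. arXiv:2607.18104, 2026.
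3. M. Balázs, E. Cator and T. Seppäläinen. Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.* 11, 2006.
4. R. Basu, C. Hoffman and A. Sly. Nonexistence of bigeodesics in planar exponential last passage percolation. *Comm. Math. Phys.* 389, 2022.
5. J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.
6. T. Bonald, M. Jonckheere and A. Proutière. Insensitive load balancing. *SIGMETRICS Perform. Eval. Rev.* 32, 2004.
7. M. van der Boor and C. Comte. Load balancing in heterogeneous server clusters: insights from a product-form queueing model. *IWQoS*, 2021.
8. C. Comte. Dynamic load balancing with tokens. *IFIP Networking*, 2018. arXiv:1804.01783.
9. C. Comte and J.-P. Dorsman. Pass-and-swap queues. *Queueing Syst.* 98, 2021.
10. D. Denisov and V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.
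11. B. Derrida, M. R. Evans and D. Mukamel. Exact diffusion constant for one-dimensional asymmetric exclusion models. *J. Phys. A* 26, 1993.
12. A. Dunlap, Y. Gu and T. Komorowski. Fluctuation exponents of the KPZ equation on a large torus. *Comm. Pure Appl. Math.* 76, 2023.
13. A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.
14. Y. Jiang. Cutoff and a Gaussian-shift profile for the Rudvalis shuffle. arXiv:2611.01597, 2026.
15. M. Jonckheere and B. J. Prabhu. Asymptotics of insensitive load balancing and blocking phases. *SIGMETRICS Perform. Eval. Rev.* 44, 2016.
16. G. Kreweras and H. Niederhausen. Solution of an enumerative problem connected with lattice paths. *European J. Combin.* 2, 1981.
17. D. Schmid and A. Sly. Mixing times for the TASEP on the circle. arXiv:2203.11896, 2022.
18. D. B. Wilson. Mixing time of the Rudvalis shuffle. *Electron. Commun. Probab.* 8, 2003.

## Appendix: Proof of Proposition 3

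**Assumptions.** Let $\alpha=a/b$. The condition $q<p_2$ reads $(1-q)(1+\alpha)>1$. We write $\operatorname{osc}g=\max g-\min g$ and $y_+=\max(y,0)$.

We also use decks with $a\pm\Delta$ class-2 cards, where $\Delta=\lfloor L\sqrt n\rfloor$ and $L$ is a constant. Their slopes are $\alpha\pm\delta$, with $\delta=\Delta/b$, and their quantities carry a superscript $\pm$. Equations (5)–(12) hold for these decks too. Constants do not depend on $L$ unless they are written $C_L$, provided that $n$ is large given $L$.

Besides the inequalities of Harris and of van den Berg and Kesten [5], we use two known results.

- *Enumeration* [16]. Consider triples of compositions of $a$ into $b$ nonnegative parts, in which each partial sum of the first is at most the corresponding partial sums of the other two. Their number is
$$\frac{(a+b)!\,(2a+2b-1)!}{(a+1)!\,(2a+1)!\,b!\,(2b-1)!}.$$
This is stated in [16] for lattice paths, here in an $a\times(b-1)$ rectangle.
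- *Cone estimate* [10, Theorem 1 and Example 2]. Consider a centered planar random walk with all moments finite and with correlation $1/2$ between its coordinates. From a fixed point of the open quadrant, it stays in the quadrant for $d$ steps with probability $O(d^{-3/4})$.

**Outline of the proof.** We express the shuffle as a maximum over paths, and show that the best path weight after $k$ class-1 moves fluctuates on the scale $\sqrt{k/n^{3/2}}$, up to an error $O(\sqrt n)$. When $k$ is a small multiple of $n^{5/2}$, these fluctuations cannot erase a large width. When it is a large multiple, two paths with disjoint rewards are often unable to be both nearly optimal, which forces coalescence.

**Paths.** Before the $k$-th class-1 move, the card concerned waits in front during $\zeta_k$ steps of type 2. The $\zeta_k$ are independent, with $\mathbb P(\zeta_k\ge j)=q^j$. Together with the initial deck, they determine the shuffle.

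Let $Y_k$ count the class-2 moves before the $k$-th class-1 move, with $Y_0=0$. Just after that move, set $h_k(k+j)=Y_k+h(j)$ for $1\le j\le b$, and extend by $h_k(j+b)=h_k(j)+a$. Since class-2 cards move in cyclic order,

$$Y_k=h_{k-1}(k)+\zeta_k,\qquad h_k(j)=\max(h_{k-1}(j),Y_k)\quad\text{for }k\le j<k+b.$$

A *profile* is a $b$-periodic function $g$ on $\mathbb Z$ such that $g(j)+\alpha j$ is integer-valued and nondecreasing. Up to an additive constant, every profile comes from a deck. The function $g_k(j)=h_k(j)-\alpha j$ is a profile, with $\operatorname{osc}g_k=W_k$ and

$$g_k(j)=\max\big(g_{k-1}(j),\ g_{k-1}(k)+\zeta_k-\alpha(j-k)\big)\quad\text{for }k\le j<k+b.\tag{5}$$

A *path* is a sequence of integers $\gamma_0\le\dots\le\gamma_{k+1}$, with length $|\gamma|=\gamma_{k+1}-\gamma_0$. For $1\le s\le k$, it *collects* the reward $\zeta_s$ if $\gamma_s\equiv s\pmod b$. Its weight $w(\gamma)$ is the sum of its rewards minus $\alpha|\gamma|$. Induction on (5) gives

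$$g_k(j)=\max\{g_0(\gamma_0)+w(\gamma):\gamma_{k+1}=j\}.\tag{6}$$

This is last-passage percolation on a cylinder. We call a maximizing path a *geodesic* of $g$.

Let $Z_k=\max_\gamma w(\gamma)$. By (6), for every geodesic $\gamma$,

$$\min g_0+Z_k\le\max g_k\le\max g_0+Z_k,\qquad w(\gamma)\ge Z_k-\operatorname{osc}g_0-\operatorname{osc}g_k.\tag{7}$$

For two profiles driven by the same rewards, (6) also shows that $g_k-g_k'$ stays between the extreme values of $g_0-g_0'$. Finally, the $k$-th class-1 move is step $k+Y_k$, and $Y_k=g_k(k)+\alpha k\le a+\alpha k+\sum_{s\le k}\zeta_s$. This proves (a).

**Stationary distribution.** Give mass $(1-q)^{-d}$ to a deck that begins with exactly $d$ class-1 cards. This measure is proportional to $\Lambda$, and it is stationary for the shuffle. Indeed, a deck ending with class 1 has a single predecessor, and its balance equation is immediate. For a deck ending with class 2, the balance equation is

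$$(1-q)^{-d}=1+q\sum_{m=1}^d(1-q)^{-m}.$$

Restricted to decks ending with class 1, the same measure is stationary for the shuffle observed after class-1 moves. Such a deck is a composition $\eta$ of $a$ into $b$ parts, where $\eta_j$ counts the class-2 cards immediately before the $j$-th class-1 card.

A uniform composition begins with at least $m$ zeros with probability $r_m=\prod_{j=1}^m\frac{b-j}{a+b-j}$, where $r_m=0$ for $m\ge b$. We have

$$(1-m^2/b)(1+\alpha)^{-m}\le r_m\le(1+\alpha)^{-m}.$$

By the balance equation above, a stationary $\eta$ can be sampled in two steps. First draw $m$, with weight $1$ for $m=0$ and weight $q(1-q)^{-m}r_m$ otherwise. Then force the first $m$ parts to be zero and choose the others uniformly. By our assumption, $m$ has a geometric tail, uniformly in $n$.

Let $G$ be the stationary profile, with $G(0)=0$ and increments $\eta_j-\alpha$. Given $m\le b/2$, the unforced parts are exchangeable and negatively correlated, with bounded variance. Their centered partial sums $S_j$ satisfy $\mathbb ES_j^2\le Cj$, and $S_j/(b-m-j)$ is a martingale. Doob's inequality, applied from both ends, gives $\mathbb E\max_jS_j^2\le Cn$. Since $\operatorname{osc}G\le\min(a,\,2\max_j|S_j|+\alpha m)$, we get

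$$\mathbb E(\operatorname{osc}G)^2\le Cn.\tag{8}$$

This proves (b).

**Mean growth.** Define $v=\mathbb E[G(1)+\zeta_1]$, $R=\sum_m(1-q)^{-m}r_m$ and $R'=\sum_mm(1-q)^{-m}r_m$. Then

$$v=\frac{\alpha}{1-q+qR}-\alpha+\frac q{1-q}.$$

Multiplying $(a+b-m)r_m=(b-m)r_{m-1}$ by $(1-q)^{-m}$ and summing over $m\ge1$ gives

$$a+b-\Big(a+b-\frac b{1-q}\Big)R=\frac{R+qR'}{1-q},\qquad\text{so that}\qquad bv=\frac{q(R+qR')}{(1-q)(1-q+qR)}.$$

Replacing $r_m$ by $(1+\alpha)^{-m}$ changes $R$ and $R'$ by $O(1/n)$. Hence

$$v=\frac{J(\alpha)}b+O(n^{-2}),\qquad J(\alpha)=\frac{q(1+\alpha)}{(1-q)\alpha-q},\qquad J''(\alpha)>0.\tag{9}$$

**A martingale.** Following [12], we attach an independent stationary profile $G$ to the end of the paths. Let

$$M_k=\mathbb E_G\max_j\,[g_k(j)+G(k+1-j)]-vk.$$

By (8), we have the deterministic bound

$$|M_k+vk-\max g_k|\le C\sqrt n.\tag{10}$$

By (5) and the monotonicity in the definition of a profile, the maximum in $M_k$ equals

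$$\max\Big(\max_j\,[g_{k-1}(j)+G(k+1-j)],\ g_{k-1}(k)+G(1)+\zeta_k\Big).$$

For the same reason, it equals $\max_j[g_{k-1}(j)+G^*(k+1-j)]$, where $G^*$ is obtained from $G$ by applying (5) at position $1$ with reward $\zeta_k$. By stationarity, $G^*(1+\cdot)-G^*(1)$ has the law of $G$, and $\mathbb EG^*(1)=v$. Thus $M$ is a martingale.

The same display shows that $M_k-M_{k-1}$ is $\Psi(\zeta_k)$ minus its conditional mean, where $\Psi(z)=\mathbb E_G(z-D)_+$ and

$$D=\max_{0\le d<b}\ \sum_{i=1}^d(\eta_{1+i}-\eta'_{2-i}).$$

Here $\eta_j=h_{k-1}(k-1+j)-h_{k-1}(k-2+j)$, the composition $\eta'$ is that of $G$, and indices are taken modulo $b$. In particular, $|M_k-M_{k-1}|\le\zeta_k+C$.

**Variance.** When $g_0$ is stationary, all increments of $M$ have the same variance $\sigma^2$. We claim that

$$\kappa n^{-3/2}\le\sigma^2\le C_Ln^{-3/2}.\tag{11}$$

Define $\tilde D$ like $D$, with the same $\eta$ and an independent copy $\eta''$ of $\eta'$. We have $\Psi(0)=0$, $\Psi(1)=\mathbb P(D=0\mid\eta)$ and $\Psi(z)\le z\,\mathbb P(D\le z\mid\eta)$. Therefore

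$$\kappa\,\mathbb P(D=\tilde D=0)\le\sigma^2\le\sum_{z\ge1}q^zz^2\,\mathbb P(D\le z,\tilde D\le z).$$

With probability at least $\kappa$, none of the three compositions has forced zeros. They are then uniform, and remain so after reindexing. Dividing the enumeration formula by $\binom{a+b-1}{a}^3$, the conditional probability of $D=\tilde D=0$ has order

$$n^{-2}\binom{2a+2b-2}{2a}\Big/\binom{a+b-1}{a}^2.$$

This has order $n^{-3/2}$ by Stirling's formula, which proves the lower bound.

For the upper bound, first replace all parts by independent geometric variables with mean $p_2/p_1$. Let $P_z(d)$ be the probability that the two walks with steps $\eta_i-\eta_i'$ and $\eta_i-\eta_i''$ stay at most $z$ for $d$ steps. Their correlation is $1/2$, so the cone estimate gives $P_0(d)\le Cd^{-3/4}$.

Each walk is symmetric. During $z^2$ steps, it stays nonpositive with probability at least $\kappa/z$, and it ends at or below $-z$ with probability at least $\kappa$. These four events are decreasing in $\eta$ and increasing in $\eta'$ and $\eta''$. Harris's inequality and the Markov property give $P_0(d)\ge\kappa z^{-2}P_z(d)$. Hence $P_z(d)\le Cz^2d^{-3/4}$ for $z\ge1$. The same bound holds for the walks with opposite steps.

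We return to compositions. The differences $\eta_{1+i}-\eta'_{2-i}$ sum to zero over a period. So $D\le z$ bounds by $z$ both their partial sums from the start and the negatives of their partial sums from the end. We keep only the first and last $\lfloor b/4\rfloor$ terms, and do the same for $\tilde D$.

Condition on the numbers of forced zeros, and let $\bar m$ be their total. We may assume that $\bar m\le\sqrt b$, as the complement has probability at most $e^{-\kappa\sqrt n}$. A uniform composition consists of independent geometric variables conditioned on their sum. By the local limit theorem, the unforced parts that we kept have density at most $C_L$ with respect to the independent law.

Now replace the forced zeros by fresh geometric variables. With probability at least $1/2$, independently of the other parts, this moves every partial sum by at most $C\bar m$. Applying the bound on $P_z$ at both ends shows that the conditional probability of $\{D\le z,\tilde D\le z\}$ is at most $C_L(z+\bar m)^4n^{-3/2}$. Averaging over $\bar m$ and summing over $z$ proves (11).

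Set $X_k=Z_k-vk$. By (7) and (10), it differs from $M_k-M_0$ by at most $\operatorname{osc}g_0+C\sqrt n$. With (8) and (11), this gives

$$|\mathbb EX_k|\le C\sqrt n,\qquad\|X_k\|_2\le C\sqrt n+C_L\sqrt{k/n^{3/2}}.\tag{12}$$

**Persistence of the width.** We now compare nearby slopes, a method used in [3]. All three systems share the same rewards, so that $w(\gamma)=w^\pm(\gamma)\pm\delta|\gamma|$. With $V=-J'(\alpha)/b$, equation (9) gives

$$v^\pm=v\mp\delta V+\frac{J''(\alpha)\delta^2}{2b}+O(n^{-2}).\tag{13}$$

Since $w^\pm(\gamma)\le Z_k^\pm$, every path satisfies

$$w(\gamma)\le Z_k+U-\delta\,\big||\gamma|-Vk\big|,\qquad U=|X_k|+|X_k^+|+|X_k^-|+C_Lk/n^2.$$

If $k\le\varepsilon n^{5/2}$ with $\varepsilon$ small given $L$, then (12) gives $\mathbb EU\le C\sqrt n$, with $C$ independent of $L$.

Let $I$ be one of the two sets $[0,b/2]+b\mathbb Z$ and $[b/2,b]+b\mathbb Z$, chosen by a fair coin. Start from the profile

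$$g_0(j)=\lfloor\alpha j-\alpha\operatorname{dist}(j,I)\rfloor-\alpha j.$$

Take a real $y$ at distance $b/4$ from $I$ and set $j=\lfloor y+Vk\rfloor$. Every path ending at $j$ satisfies $\operatorname{dist}(\gamma_0,I)+\big||\gamma|-Vk\big|\ge b/4-1$. As $\delta\le\min(\alpha,1)$, it follows that

$$g_k(j)\le Z_k+U-\Delta/4+1.$$

Given the rewards, a path of weight $Z_k$ starts in $I$ with probability at least $1/2$, and then $\max g_k\ge Z_k-1$. By Markov's inequality, $W_k\ge\Delta/4-2C\sqrt n-2$ with probability at least $1/4$. Choosing $L$ large given $A$ proves (c).

**Flattening.** We show that there is $k_0\le Cn^{5/2}$ such that, with probability at least $1/2$, every initial profile satisfies $\operatorname{osc}g_{k_0}\le C\sqrt n$.

By (13), we can fix $L$ so that $v^++v^--2v\ge n^{-2}$. Let $g^\pm$ be stationary, and set $\Omega=\sum_\pm(\operatorname{osc}g_0^\pm+\operatorname{osc}g_k^\pm)$. For any geodesics $\gamma^\pm$ of $g^\pm$, we have $Z_k\ge w^\pm(\gamma^\pm)\pm\delta|\gamma^\pm|$. Adding these two inequalities and using (7) yields

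$$\delta\big(|\gamma^-|-|\gamma^+|\big)\ge k/n^2+X_k^++X_k^--2X_k-\Omega.$$

Take $k=k_0=\lceil Bn^{5/2}\rceil$ with $B\ge1$. The first term is at least $B\sqrt n$, and the others have mean absolute value at most $C\sqrt{Bn}$. For large $B$, with probability at least $1/2$, we thus have $\Omega\le C\sqrt n$ and $|\gamma^-|\ge|\gamma^+|+2b$ for all such geodesics.

On this event, take any profile $g_0$ and a geodesic $\gamma$ ending at a maximizer $j^*$ of $g_k$. Either every $\gamma^-$ has length at least $|\gamma|+b$, or every $\gamma^+$ has length at most $|\gamma|-b$.

In the first case, let $j^*\le j<j^*+b$ and let $\gamma^-$ end at $j$. Then $\gamma_0^-\le\gamma_0$. The pointwise maximum of the two paths goes from $\gamma_0$ to $j$, and their minimum goes from $\gamma_0^-$ to $j^*$. Together, these collect the same rewards as $\gamma$ and $\gamma^-$. Hence

$$g_k(j)+g_k^-(j^*)\ge g_k(j^*)+g_k^-(j)-\delta|j-j^*|.$$

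In the second case, let $j^*-b<j\le j^*$ and let $\gamma^+$ end at $j$. Then $\gamma_0^+\ge\gamma_0$, and the same inequality holds with $g^+$ in place of $g^-$. In both cases, $\operatorname{osc}g_k\le\Omega+\Delta\le C\sqrt n$.

**Large fluctuations.** Let $B$ be a new large constant and set $k_1=\lceil Bn^{5/2}\rceil$. The constants in this paragraph and the next do not depend on $B$. We claim that some $k\le k_1$ satisfies

$$\mathbb E(X_k)_+\ge\kappa\sqrt{Bn}.\tag{14}$$

We use an argument of Garsia [13]. Let $\beta=\max_{k\le k_1}\mathbb E(X_k)_+$ and take $g_0$ stationary. By (7) and (10), $M_{k_1}-M_s$ is at most $C\sqrt n$ plus a copy of $X_{k_1-s}$ that is independent of the past at time $s$. Since it is conditionally centered, its conditional mean absolute value is at most $2\beta+C\sqrt n$.

Write $\bar M_s=M_s-M_0$ and $M^*=\max_{s\le k_1}|\bar M_s|$. The largest absolute jump $\theta$ of $M$ up to time $k_1$ satisfies $\|\theta\|_2\le C\log k_1\le\sqrt n$. Stopping when $|\bar M|$ first exceeds $y$ gives

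$$\mathbb E(|\bar M_{k_1}|-y)_+\le\mathbb E\big[(\theta+2\beta+C\sqrt n)\,1\{M^*>y\}\big].$$

Integrate over $y\ge0$, then apply the Cauchy–Schwarz and Doob inequalities. We obtain $\sigma\sqrt{k_1}=\|\bar M_{k_1}\|_2\le8\beta+C\sqrt n$. The lower bound in (11) now gives (14).

**Coalescence.** Take $k$ as in (14) and two profiles $g_0,g_0'$ with oscillations at most $C\sqrt n$. Let $\Omega$ now be the sum of the oscillations of $g_0$, $g_0'$, $g_k$ and $g_k'$. Comparison with a stationary profile driven by the same rewards gives $\mathbb E\Omega\le C\sqrt n$. Let $\mathcal E$ be the event that $g_k-g_k'$ is constant.

Outside $\mathcal E$, there are $j,j'$ such that

$$g_k(j)+g_k'(j')>g_k(j')+g_k'(j).$$

A geodesic of $g$ to $j$ and a geodesic of $g'$ to $j'$ then collect no common reward. Otherwise, they would meet after a translation by a multiple of $b$, and exchanging their ends would contradict this inequality. By (7), both have weight at least $Z_k-\Omega$.

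Let $\hat Z$ be the largest value of $\min(w(\gamma),w(\gamma'))$ over pairs of paths with no common reward. We have shown that

$$(X_k)_+\le(\hat Z-vk)_++\Omega+|X_k|\,1_{\mathcal E}.$$

As in [4], we control disjoint paths by the van den Berg–Kesten inequality. It applies because each $\zeta_s$ is the initial run of successes in its own Bernoulli sequence, and it gives $\mathbb P(\hat Z>y)\le\mathbb P(Z_k>y)^2$. Integrating over $y\ge vk$ yields $\mathbb E(\hat Z-vk)_+\le\mathbb P(X_k>0)\,\mathbb E(X_k)_+$. Therefore

$$\mathbb P(X_k\le0)\,\mathbb E(X_k)_+\le C\sqrt n+\|X_k\|_2\,\mathbb P(\mathcal E)^{1/2}.$$

By (12) and (14), for large $B$, we have $\|X_k\|_2\le C\sqrt{Bn}$ and $\mathbb E(-X_k)_+\ge\kappa\sqrt{Bn}$. The Cauchy–Schwarz inequality gives $\mathbb P(X_k\le0)\ge\kappa$. The left side above is thus at least $\kappa\sqrt{Bn}$. Fixing $B$ large enough, we conclude that $\mathbb P(\mathcal E)\ge\kappa$.

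**End of the proof.** Drive two shuffles with the same rewards. Apply the flattening step to the first $k_0$ rewards and the coalescence step to the next $k$, which are independent of them. With probability at least $\kappa$, the difference $h_{k_2}-h'_{k_2}$ is constant at $k_2=k_0+k\le Cn^{5/2}$.

This constant equals $Y_{k_2}-Y'_{k_2}$, and its absolute value is at most $\max|h_0-h_0'|\le a$. The decks at steps $s=k_2+Y_{k_2}$ and $s'=k_2+Y'_{k_2}$ are therefore equal, and they evolve identically afterwards. By (a), both steps are at most $Cn^{5/2}$ with probability $1-o(1)$. This proves (d). ∎
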